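\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\BSC}{BSC}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Path Subadditivity of the Shannon Mutual Information \\ on All Graphs with Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For broadcasting on a tree, Evans, Kenyon, Peres and Schulman showed that the Shannon information between the root and a set of vertices is at most the sum of the informations carried by the individual paths. Abbe and Boix-Adser\`a extended this inequality to spin synchronization on graphs with cycles, after replacing Shannon information by Chi-squared information. For Shannon information itself, the extension was known only up to a constant factor.

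We prove the Shannon inequality, with constant one, on every finite graph with symmetric edge channels. It holds between any two disjoint sets of vertices, and the bound for uniform spins remains valid for independent spins with arbitrary biases. For uniform spins, we also show that the total correlation of the observations is subadditive over cycles. Both bounds are asymptotically exact in the censored block model below the Kesten--Stigum threshold. The main tool is an inequality for two arbitrary bits that moves noise from one bit to the other.

For uniform spins, we further prove the Shannon inequality between the terminals of a series-parallel graph with arbitrary channels. The case of arbitrary channels on arbitrary graphs remains open.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Spin synchronization model}

Throughout, graphs are finite and have no self-loops. Parallel edges are allowed, and two parallel edges form a cycle. Paths are self-avoiding. We write $I$ for the Shannon mutual information, in nats, and $I_2$ for the Chi-squared mutual information.

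\begin{definition}
A spin synchronization model $(X,Y)$ on a graph $G$ consists of independent spins $X_v\in\{-1,+1\}$, $v\in V(G)$, and observations $Y_e$, $e\in E(G)$. Given $X$, the observations are independent, and $Y_e\sim Q_e(\cdot\mid X_iX_j)$ for $e=(i,j)$. The model is \emph{uniform} if every spin has mean zero.
\end{definition}

Let $\mu_e$ be the average of the two output laws of the channel $Q_e$, and write
\[
Q_e(dy\mid s)=(1+s\,\theta_e(y))\,\mu_e(dy),\qquad s=\pm1 .
\]
We regard the $\theta_e$ as independent random variables, by drawing their arguments from $\bigotimes_e\mu_e$. They lie in $[-1,1]$ and have mean zero. We call $Q_e$ \emph{symmetric} if $\theta_e$ and $-\theta_e$ have the same law. This covers all channels that are symmetric in the sense of \cite{AB18}. The basic example is $\BSC(t)$, which multiplies its input by an independent sign of mean $t\in[0,1]$.

\paragraph{The information of a path}
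Two uniform bits with correlation $x$ have mutual information
\[
\psi(x)=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}{2}=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .
\]
In particular, $x^2/2\le\psi(x)\le x^2\ln2$. In a uniform model, the posterior is invariant under flipping all spins. Hence, for $u\neq v$ and $m=\EE[X_uX_v\mid Y]$,
\begin{equation}\label{eq:m}
I(X_u;X_v\mid Y)=I(X_uX_v;Y)=\EE\,\psi(m),\qquad I_2(X_u;X_v\mid Y)=\EE\, m^2 .
\end{equation}
For a path or cycle $P$, define
\[
\theta_P=\prod_{e\in E(P)}\theta_e,\qquad \cI(P)=\EE\,\psi(\theta_P).
\]
Along a path with uniform spins, the products of adjacent spins are independent and uniform. So if $P$ is a path from $u$ to $v$ in a uniform model, then $\cI(P)=I(X_u;X_v\mid Y_{E(P)})$.

\subsection{Main result}

For disjoint vertex sets $U$ and $W$, let $\cP_G(U,W)$ be the set of paths that start in $U$, end in $W$, and have no other vertex in $U\cup W$.

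\begin{theorem}\label{thm:main}
Let $(X,Y)$ be a spin synchronization model on any graph $G$, with symmetric edge channels. The spins may have arbitrary biases. Then for all disjoint $U,W\subset V(G)$,
\[
I(X_U;X_W\mid Y)\le\sum_{P\in\cP_G(U,W)}\cI(P).
\]
In particular, if the model is uniform and $u\ne v$, then
\begin{equation}\label{eq:sub}
I(X_u;X_v\mid Y)\le\sum_{P\in\cP_G(u,v)}I(X_u;X_v\mid Y_{E(P)}).
\end{equation}
\end{theorem}

Conditioning on independent noisy observations of single spins changes only the biases. The first bound therefore also holds given any such side information.

The same argument gives an inequality for cycles. The \emph{total correlation} of the observations is
\[
\TC(Y)=D\Big(P_Y\,\Big\|\,\bigotimes_eP_{Y_e}\Big)=\sum_{e}I(X;Y_e)-I(X;Y).
\]

\begin{corollary}\label{cor:cycles}
In a uniform model on any graph $G$ with symmetric edge channels,
\[
\TC(Y)\le\sum_{C}\TC(Y_{E(C)})=\sum_C\cI(C),
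\]
where the sums run over the cycles of $G$.
\end{corollary}

Our second theorem allows asymmetric channels on series-parallel parts of the graph.

\begin{theorem}\label{thm:asym}
Let $H$ be any graph, and let $F\subset E(H)$ contain no cycle. Form $G$ by replacing each $e\in F$ with a series-parallel graph whose terminals are the endpoints of $e$. Consider a uniform model on $G$, with arbitrary channels on these series-parallel graphs and symmetric channels on $E(H)\setminus F$. Let $u,v\in V(H)$ be distinct, and let $m=\EE[X_uX_v\mid Y]$. Then
\begin{equation}\label{eq:beta}
\EE\,\psi(\beta m)\le\sum_{P\in\cP_G(u,v)}\EE\,\psi(\beta\theta_P)\qquad\text{for all }\beta\in[0,1].
\end{equation}
Consequently, \eqref{eq:sub} holds both for $I$ and for $I_2$.
\end{theorem}

The Shannon inequality is the case $\beta=1$. The Chi-squared inequality follows on dividing by $\beta^2$ and letting $\beta\to0$. If $H$ is a single edge, the theorem covers every series-parallel graph with arbitrary channels. If every replacement is a single edge, it covers every model in which each cycle contains a symmetric channel.

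\subsection{Comparison to previous results}

\paragraph{Comparison to \cite{EKPS}}
Evans, Kenyon, Peres and Schulman proved that broadcasting on a tree through binary symmetric channels satisfies
\begin{equation}\label{eq:ekps}
I(\sigma_\rho;\sigma_W)\le\sum_{w\in W}I(\sigma_\rho;\sigma_w),
\end{equation}
and they asked what happens on graphs with cycles. We work with the synchronization form of this question, introduced in \cite{AB18,AB19}. We make no claim about its form for the ferromagnetic Ising model. Theorem~\ref{thm:main} extends \eqref{eq:ekps} to all graphs, with the same measure of information and the same constant. The proof in \cite{EKPS} simulates the tree from independent copies of its paths. Section~\ref{sec:trees} shows that such a simulation can be impossible on a graph with four edges.

\paragraph{Comparison to \cite{AB18} and \cite{PW}}
For uniform spins and symmetric channels, Abbe and Boix-Adser\`a \cite{AB18} bound $I_2(X_u;X_W\mid Y)$ by a connection probability, in the percolation that opens $e$ with probability $\EE\,\theta_e^2$. Polyanskiy and Wu \cite{PW} bound $I(X_u;X_W\mid Y)$ by $\ln2$ times the same probability. A union bound over paths then gives Chi-squared subadditivity, and it gives \eqref{eq:sub} with an extra factor $2\ln2$. These results already determine the reconstruction thresholds that follow from \eqref{eq:sub}, and they are stronger than \eqref{eq:sub} when the union bound is wasteful.

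However, percolation treats a path as if it occasionally delivered a whole bit. It assigns the value $t^2\ln2$ to a path of correlation $t$, whose true information is $\psi(t)\sim t^2/2$ as $t\to0$. Thus it cannot recover \eqref{eq:ekps} even for a single path. Theorem~\ref{thm:main} charges each path its true information, which leads to the exact limits in Section~\ref{sec:cbm}.

\paragraph{Comparison to \cite{AB19}}
The starting point of this paper is \cite{AB19}, where Abbe and Boix-Adser\`a prove Chi-squared subadditivity on series-parallel graphs with arbitrary channels. They use $I_2$ because it is multiplicative along a path, while $I$ is not. In place of multiplicativity, we carry the whole family \eqref{eq:beta} through the induction. Their theorem is the limit $\beta\to0$ of Theorem~\ref{thm:asym} when $H$ is a single edge.

They also ask for a version with non-uniform spins. Theorem~\ref{thm:main} gives one for symmetric channels, in which the path terms are those of the uniform model. We do not settle their Conjecture~4.1, which concerns arbitrary channels on arbitrary graphs; see Section~\ref{sec:future}.

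\section{Broadcasting on trees and the censored block model}

\subsection{Broadcasting on trees}\label{sec:trees}

Let $G$ be a tree with root $\rho\notin W$, uniform spins and binary symmetric channels. By the reduction in \cite[Proposition~2.1]{AB19}, the broadcast process $\sigma$ with the same channels satisfies $I(\sigma_\rho;\sigma_W)=I(X_\rho;X_W\mid Y)$. The path $P$ from $\rho$ to $w$ has $\cI(P)=I(\sigma_\rho;\sigma_w)$. So Theorem~\ref{thm:main} contains \eqref{eq:ekps}.

The simulation argument of \cite{EKPS} does not extend to graphs with cycles. Join $u$ to $w$ by two parallel edges, and $w$ to $v$ by two more, all carrying $\BSC(t)$. Across one pair of edges, the posterior correlation has absolute value $2t/(1+t^2)$ with probability $(1+t^2)/2$, and is zero otherwise. Hence $m=\EE[X_uX_v\mid Y]$ satisfies
\[
\EE\, m^4=\frac{64\,t^8}{(1+t^2)^6}.
\]
Independent copies of the four paths from $u$ to $v$ give four $\BSC(t^2)$ observations $y_1,\dots,y_4$ of $X_uX_v$. As $t\to0$, their posterior mean is $m'=t^2(y_1+\dots+y_4)+O(t^6)$, so
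\[
\EE\, (m')^4=(40+o(1))\,t^8 .
\]
If $Y$ could be simulated from $y_1,\dots,y_4$, Jensen's inequality would give $\EE\, m^4\le\EE\,(m')^4$. This is false for small $t$.

\subsection{Exact limits in the censored block model}\label{sec:cbm}

The censored block model is the uniform model on the complete graph $K_n$ in which each edge is erased with probability $1-d/n$ and is otherwise observed through $\BSC(t)$. Both of our bounds are asymptotically exact throughout the Kesten--Stigum region $dt^2<1$. This includes values $d>1$, for which the unerased edges have a giant component.

\begin{corollary}
Fix $d>0$ and $t\in[0,1]$ with $dt^2<1$. For every $n\ge\max(d,2)$ and $u\ne v$,
\[
n\,I(X_u;X_v\mid Y)\le\sum_{k\ge1}d^k\psi(t^k),\qquad
\TC(Y)\le\sum_{k\ge3}\frac{d^k}{2k}\,\psi(t^k).
\]
As $n\to\infty$, each left-hand side converges to the corresponding right-hand side.
\end{corollary}

\begin{proof}
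A path or cycle with $k$ edges has $\cI=(d/n)^k\psi(t^k)$. There are at most $n^{k-1}$ such paths from $u$ to $v$, and at most $n^k/(2k)$ such cycles. Theorem~\ref{thm:main} and Corollary~\ref{cor:cycles} give the upper bounds. The series converge because $\psi(t^k)\le t^{2k}$.

For the lower bounds, condition on the graph of unerased edges, which is independent of $X$, and fix $k$. The expected number of paths of length $k$ from $u$ to $v$ is $(1+o(1))d^k/n$. The expected number of pairs of distinct $u$--$v$ paths of length at most $k$ is $O(n^{-2})$, since their union is connected and contains a cycle. So $u$ and $v$ are at distance $k$ with probability $(1+o(1))d^k/n$. On this event, a shortest path gives information $\psi(t^k)$ about $X_uX_v$. Summing over any finite range of $k$ and using \eqref{eq:m} proves the first limit.

For the second, keep only the cycles of length at most $k$ that share no vertex with another such cycle. The expected number kept of length $\ell$, for $3\le\ell\le k$, tends to $d^\ell/(2\ell)$. Their observations are independent from cycle to cycle. By data processing, $\liminf_n\TC(Y)\ge\sum_{\ell=3}^kd^\ell\psi(t^\ell)/(2\ell)$. Now let $k\to\infty$.
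\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:cycles}}

We remove one vertex at a time, and add its edges back one by one as side information on its neighbors. This generates a sum over self-avoiding paths, as in the arguments of Fisher \cite{Fisher} and Weitz \cite{Weitz} for spin systems. The difficulty is that we can remove a vertex only when its spin is observed exactly, while the edge leading to the next vertex gives a noisy observation. A strong data-processing inequality, as in \cite{ES,PW}, replaces the noisy observation by an exact one, but it loses the constant.

Instead, we move the noise to the other end of the path, and we allow the induction to proceed from either end. For a $(\pm1)$-valued variable $A$, let $A^{\alpha}$ denote the output of $\BSC(\alpha)$ on input $A$. Each occurrence of this notation uses fresh noise, and $A^1=A$.

\begin{lemma}[Noise transfer]\label{lem:transfer}
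For all $\alpha,\beta\in[0,1]$ there is $\lambda\in[0,1]$, depending only on $\alpha$ and $\beta$, such that every pair $(A,B)$ of $(\pm1)$-valued random variables satisfies
\[
I(A^\alpha;B^\beta)\le\lambda\,I(A;B^{\alpha\beta})+(1-\lambda)\,I(A^{\alpha\beta};B).
\]
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. For unbiased bits the three informations are equal, but the bits in our induction are biased by side information. Since $\lambda$ does not depend on the law of $(A,B)$, the lemma also holds for conditional mutual information, given any variable that is, jointly with $(A,B)$, independent of the fresh noise.

The following proposition is the core of the argument. When $u=v$, the set $\cP_G(u,v)$ consists of the path with no edges.

\begin{proposition}\label{prop:core}
Consider a model on $G$ with independent spins of arbitrary biases, in which each edge $e$ carries $\BSC(t_e)$. Write $t_P=\prod_{e\in E(P)}t_e$. Then for all $u,v\in V(G)$ and $\alpha,\beta\in[0,1]$,
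\[
I(X_u^\alpha;X_v^\beta\mid Y)\le\sum_{P\in\cP_G(u,v)}\psi(\alpha\beta\,t_P).
\]
\end{proposition}

\begin{proof}
We use induction on $|V(G)|$, proving the statement simultaneously for all biases and all choices of $u,v,\alpha,\beta$.

\textit{(Step 1) Move the noise to one end.} By Lemma~\ref{lem:transfer}, the left-hand side is at most a convex combination of
\[
I(X_u;X_v^{\alpha\beta}\mid Y)\qquad\text{and}\qquad I(X_u^{\alpha\beta};X_v\mid Y).
\]
The right-hand side depends on $\alpha,\beta$ only through their product, and it is unchanged when $u$ and $v$ are exchanged. It therefore suffices to treat $\alpha=1$. Put $T=X_v^\beta$.

\textit{(Step 2) The case $u=v$.} Here
\[
I(X_u;T\mid Y)=H(T\mid Y)-H(T\mid X_u)\le\ln2-H(T\mid X_u)=\psi(\beta),
\]
as required. This also settles the base case $|V(G)|=1$.

\textit{(Step 3) Remove $u$.} Suppose that $u\ne v$. Let $G'=G-u$ and $Y'=Y_{E(G')}$. List the edges at $u$ as $e_j=(u,z_j)$, $1\le j\le k$, where the $z_j$ need not be distinct. Write $Y_{e_j}=X_uX_{z_j}N_j$, with $N_j$ the noise on $e_j$, and set
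\[
R_j=X_uY_{e_j}=X_{z_j}N_j,\qquad R=(R_1,\dots,R_k).
\]
The spin $X_u$ is independent of $(R,T,Y')$. By the chain rule,
\begin{align*}
I(X_u;T\mid Y)&\le I(X_u,Y_{e_1},\dots,Y_{e_k};T\mid Y')=I(X_u,R;T\mid Y')\\
&=I(R;T\mid Y')=\sum_{j=1}^kI(R_j;T\mid Y',R_1,\dots,R_{j-1}).
\end{align*}
Fix $j$ and condition on the values of $R_1,\dots,R_{j-1}$. Each of these observes a single spin, with independent noise. So the spins of $G'$ remain independent, with new biases, and the noises in $Y'$, $R_j$ and $T$ are unaffected. Moreover, $R_j$ is the output of $\BSC(t_{e_j})$ on $X_{z_j}$. The inductive hypothesis for $G'$ gives
\[
I(R_j;T\mid Y',R_1,\dots,R_{j-1})\le\sum_{P'\in\cP_{G'}(z_j,v)}\psi(\beta\,t_{e_j}t_{P'}).
\]
Each path from $u$ to $v$ in $G$ consists of exactly one edge $e_j$ followed by a path $P'\in\cP_{G'}(z_j,v)$. Summing over $j$ completes the induction.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:main})]
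\textit{(Step 1) Reduce to binary symmetric channels.} The likelihood of $X$ depends on $Y$ only through the values $\theta_e(Y_e)$. Let $\nu_e$ be the law of $\theta_e$. Given the input $s$, the variable $\theta_e(Y_e)$ has law $(1+s\theta)\,\nu_e(d\theta)$. Since $\nu_e$ is symmetric, the variables $t_e=|\theta_e(Y_e)|$ are independent of each other and of $X$. Given these variables, the signs of the $\theta_e(Y_e)$ are the outputs of independent channels $\BSC(t_e)$. (If $t_e=0$, use a fair coin for the sign.)

Both sides of the desired inequality are thus averages over $(t_e)$ of the corresponding quantities for binary symmetric channels. We may therefore assume that each $Q_e$ is $\BSC(t_e)$.

\textit{(Step 2) Separate $U$ from $W$.} If an edge $e$ joins $u\in U$ to $w\in W$, subdivide it by a new vertex $z$ with a uniform spin. Put $\BSC(t_e)$ on $(u,z)$ and the noiseless channel on $(z,w)$. The two new observations are equivalent to the old $Y_e$ together with the bit $X_zX_w$, which is independent of all the old variables. Neither side of the inequality changes. So we may assume that no edge joins $U$ to $W$.

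\textit{(Step 3) Apply the chain rule at both ends.} Let $G'=G-(U\cup W)$ and $Y'=Y_{E(G')}$. Let $E_U$ and $E_W$ be the sets of edges that meet $U$ and $W$, respectively. List the edges from $U$ to $G'$ as $e_i=(u_i,z_i)$, and those from $W$ to $G'$ as $f_j=(w_j,z'_j)$. Put $R_i=X_{u_i}Y_{e_i}$ and $T_j=X_{w_j}Y_{f_j}$.

The pair $(X_U,Y_{E_U})$ is equivalent to $R=(R_i)$ together with the spins and edge observations inside $U$. The same holds for $W$ and $T=(T_j)$. The variables inside $U$, the variables inside $W$, and $(R,T,Y')$ are three independent families. Hence
\begin{align*}
I(X_U;X_W\mid Y)&\le I(X_U,Y_{E_U};X_W,Y_{E_W}\mid Y')=I(R;T\mid Y')\\
&=\sum_{i,j}I(R_i;T_j\mid Y',R_{<i},T_{<j})
\le\sum_{i,j}\ \sum_{P'\in\cP_{G'}(z_i,z'_j)}\psi(t_{e_i}t_{P'}t_{f_j}).
\end{align*}
The last step is Proposition~\ref{prop:core}, which applies because the spins of $G'$ remain independent given $R_{<i}$ and $T_{<j}$. The triples $(e_i,P',f_j)$ are exactly the paths in $\cP_G(U,W)$.
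\end{proof}

In a uniform model, the bits $X_u$ and $X_v^\beta$ are unbiased given $Y$, and their conditional correlation is $\beta m$. So $I(X_u;X_v^\beta\mid Y)=\EE\,\psi(\beta m)$. Proposition~\ref{prop:core} and the reduction in Step~1 above give the following.

\begin{corollary}\label{cor:beta}
Inequality \eqref{eq:beta} holds for all $u\neq v$ in every uniform model with symmetric channels.
\end{corollary}

\begin{proof}[Proof (of Corollary \ref{cor:cycles})]
The density of $P_Y$ with respect to $\bigotimes_e\mu_e$ is $\EE_x\prod_{e=(i,j)}(1+\theta_ex_ix_j)$, where $x$ is uniform. For a cycle $C$ alone it is $1+\theta_C$. Since $\theta_C$ has a symmetric law, $\TC(Y_{E(C)})=\cI(C)$.

The magnitudes $|\theta_e|$ have the same joint law under $P_Y$ and under $\bigotimes_e\mu_e$. Conditioning on them, we may assume that each edge carries $\BSC(t_e)$. Order the edges, and let $G_{<e}$ be the spanning subgraph formed by the edges before $e=(u,v)$. The bit $Y_e$ is uniform, and its conditional mean given $Y_{<e}$ is $t_e\,\EE[X_uX_v\mid Y_{<e}]$. By Corollary~\ref{cor:beta},
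\[
I(Y_e;Y_{<e})=\EE\,\psi\big(t_e\,\EE[X_uX_v\mid Y_{<e}]\big)\le\sum_{P\in\cP_{G_{<e}}(u,v)}\psi(t_et_P).
\]
Sum over $e$. The left-hand sides add up to $\TC(Y)$. On the right, each cycle appears once, at its last edge.
\end{proof}

\section{Proof of Theorem \ref{thm:asym}}

For asymmetric channels we use the following inequality, proved in Appendix~\ref{app:parallel}. Its limit as $\beta\to0$ is the Chi-squared inequality of \cite[Lemma~A.7]{AB19}.

\begin{lemma}\label{lem:parallel}
Let $a,b$ be independent mean-zero random variables in $[-1,1]$, and let $\beta\in[0,1]$. Then
\[
\EE\Big[(1+ab)\,\psi\Big(\beta\,\frac{a+b}{1+ab}\Big)\Big]\le\EE\,\psi(\beta a)+\EE\,\psi(\beta b),
\]
where the integrand on the left is zero when $ab=-1$.
\end{lemma}

\begin{proof}[Proof (of Theorem \ref{thm:asym})]
\textit{(Step 1) Series-parallel graphs.} We first prove \eqref{eq:beta} between the terminals of a series-parallel graph, by induction on the number of edges. A single edge gives equality. Otherwise the graph is a series or parallel composition of $G_1$ and $G_2$. Let $m_i$ be the posterior correlation of the terminals of $G_i$, given $Y_{E(G_i)}$.

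In the series case, $m=m_1m_2$ with independent factors. Condition on $m_2$ and apply the inductive hypothesis to $G_1$ with parameter $\beta|m_2|$. Then condition on $\theta_{P_1}$ and do the same for $G_2$. This gives
\[
\EE\,\psi(\beta m_1m_2)\le\sum_{P_1}\EE\,\psi(\beta\theta_{P_1}m_2)\le\sum_{P_1,P_2}\EE\,\psi(\beta\theta_{P_1}\theta_{P_2}),
\]
where $P_i$ ranges over the paths between the terminals of $G_i$.

In the parallel case, the two sets of observations are conditionally independent given $X_uX_v$. Their joint density with respect to the product of their marginals is $1+m_1m_2$, and $m=(m_1+m_2)/(1+m_1m_2)$. Lemma~\ref{lem:parallel} gives
\[
\EE\,\psi(\beta m)\le\EE\,\psi(\beta m_1)+\EE\,\psi(\beta m_2),
\]
and the inductive hypothesis applies to both terms.

\textit{(Step 2) Arbitrary channels on a forest.} Next consider a uniform model on $H$ itself, with arbitrary channels on $F$ and symmetric channels elsewhere. With $x$ uniform, define
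\[
Z=\EE_x\prod_{e=(i,j)}(1+\theta_ex_ix_j),\qquad
Z_{uv}=\EE_x\Big[x_ux_v\prod_{e=(i,j)}(1+\theta_ex_ix_j)\Big].
\]
Then $\EE\,\psi(\beta m)=\EE[Z\,\psi(\beta Z_{uv}/Z)]$. The expectation on the right is over the independent variables $\theta_e$, and the integrand is zero when $Z=0$.

Let $(\xi_i)_{i\in V(H)}$ be independent uniform signs, and replace $\theta_e$ by $\theta'_e=\xi_i\xi_j\theta_e$ for every $e=(i,j)$. This preserves $Z$ and $|Z_{uv}|$. Since $F$ has no cycle, the signs $\xi_i\xi_j$ on its edges are independent and uniform. Given $\xi$, the variables $\theta'_e$ with $e\notin F$ are independent and have their original symmetric laws. Hence the entire family $(\theta'_e)$ is independent and symmetric.

Every symmetric law $\nu$ on $[-1,1]$ arises from a symmetric channel, namely $(1+s\theta)\,\nu(d\theta)$. So Corollary~\ref{cor:beta} applies to $(\theta'_e)$. Since $|\theta'_P|=|\theta_P|$, this proves \eqref{eq:beta} on $H$.

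\textit{(Step 3) Substitute.} For $e\in F$, let $G_e$ be the series-parallel graph that replaces $e$. After averaging over its internal spins, its observations form a channel on the product of its two terminal spins. These channels are independent of each other and of the remaining edge channels. The variable $\theta_e$ of such a channel is the posterior correlation across $G_e$.

Step~2 therefore bounds $\EE\,\psi(\beta m)$ by a sum over the paths of $H$. In each term, expand the factors $\theta_e$ with $e\in F$ one at a time, by conditioning on the other factors and applying Step~1. The resulting terms are indexed by the paths from $u$ to $v$ in $G$, each appearing once.
\end{proof}

\section{Future directions}\label{sec:future}

\paragraph{Arbitrary channels on arbitrary graphs}
Does \eqref{eq:beta} hold in every uniform model? Its limit as $\beta\to0$ is \cite[Conjecture~4.1]{AB19}. A proof would have to differ from ours, because Corollary~\ref{cor:cycles}, which comes from the same induction, fails for asymmetric channels.

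To see this, join two vertices by $k$ parallel edges. Let each edge output $1$ with probability $1-e^{-x}$ when the spins agree, and output $0$ in all other cases. The conditional entropy of the product of the spins is $h(kx)$, where
\[
h(x)=\tfrac12\big[(1+e^{-x})\ln(1+e^{-x})+xe^{-x}\big],\qquad h'(x)=-\tfrac12e^{-x}\ln(1+e^x).
\]
The total correlation is $\TC_k=(k-1)h(0)-kh(x)+h(kx)$. Three parallel edges contain three cycles, and
\[
\TC_3-3\TC_2=h(3x)-3h(2x)+3h(x)-h(0)=\frac{3-4\ln2}{8}\,x^3+O(x^4).
\]
This is positive for small $x>0$.

\paragraph{Pair informations in place of paths}
Conjecture~4.2 of \cite{AB19} asks whether $I(X_u;X_W\mid Y)\le\sum_{w\in W}I(X_u;X_w\mid Y)$. Theorem~\ref{thm:main} shows that, for symmetric channels, side information cannot raise a pair information above its path sum. The conjecture calls for a comparison with the pair information itself, and our argument does not give one.

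\paragraph{Hypergraphs}
The statement of Corollary~\ref{cor:cycles} makes sense for any binary linear code, with the minimal nonzero words of the dual code in place of cycles. We do not know whether it is true in that generality. Our induction uses the fact that revealing one endpoint of an edge leaves an observation of a single spin.

\appendix

\section{Two inequalities for binary variables}

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

Let $J(a,b,\kappa)$ be the mutual information of two signs with means $a,b$ and covariance $\kappa$. Their joint law is
\[
p(s,s')=\tfrac14\big[(1+sa)(1+s'b)+ss'\kappa\big],\qquad s,s'\in\{-1,+1\}.
\]
Suppose that $|a|,|b|<1$. Changing $\kappa$ leaves the marginals fixed, and both $J$ and $\partial_\kappa J$ vanish at $\kappa=0$. With $c=ab+\kappa$,
\begin{equation}\label{eq:second}
\partial_\kappa^2J=\frac1{16}\sum_{s,s'}\frac1{p(s,s')}
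=\frac12\left[\frac{1+c}{(1+c)^2-(a+b)^2}+\frac{1-c}{(1-c)^2-(a-b)^2}\right].
\end{equation}

Now let $(A,B)$ have parameters $(a,b,\kappa)$, and put $\rho=\alpha\beta$. If $\rho=1$, the lemma is trivial. Otherwise, set
\[
\lambda=\frac{\alpha^2-\rho^2}{1-\rho^2}\in[0,1].
\]
If $\kappa=0$, all three informations vanish. So we may assume that $\kappa\ne0$, which forces $|a|,|b|<1$. The pairs $(A^\alpha,B^\beta)$, $(A,B^\rho)$ and $(A^\rho,B)$ have parameters
\[
(\alpha a,\beta b,\rho\kappa),\qquad(a,\rho b,\rho\kappa),\qquad(\rho a,b,\rho\kappa).
\]
They have the same covariance $\rho\kappa$ and the same product of means $r=\rho ab$. The sums of their squared means are
\[
\sigma_0=\alpha^2a^2+\beta^2b^2,\qquad\sigma_1=a^2+\rho^2b^2,\qquad\sigma_2=\rho^2a^2+b^2 .
\]
By \eqref{eq:second} and Taylor's formula, their mutual informations are
\[
\frac{(\rho\kappa)^2}{2}\int_0^1(1-y)\,g_y(\sigma_i)\,dy,\qquad i=0,1,2,
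\]
where $c_y=r+y\rho\kappa$ and
\[
g_y(\sigma)=\frac{1+c_y}{(1+c_y)^2-2r-\sigma}+\frac{1-c_y}{(1-c_y)^2+2r-\sigma}.
\]
Fix $y<1$. For each of the three pairs, the law with the same means and covariance $y\rho\kappa$ is a mixture that gives weight $1-y$ to the product of the marginals. It is therefore strictly positive. So $1\pm c_y>0$, and both denominators of $g_y$ are positive at $\sigma_0,\sigma_1,\sigma_2$. It follows that $g_y$ is increasing and convex on $(-\infty,\max_i\sigma_i]$.

The choice of $\lambda$ gives $\lambda+(1-\lambda)\rho^2=\alpha^2$ and $\lambda\rho^2+1-\lambda=1+\rho^2-\alpha^2$. Therefore
\[
\lambda\sigma_1+(1-\lambda)\sigma_2=\sigma_0+(1-\alpha^2)(1-\beta^2)\,b^2\ge\sigma_0 .
\]
Hence $g_y(\sigma_0)\le\lambda g_y(\sigma_1)+(1-\lambda)g_y(\sigma_2)$. Integrating over $y$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:parallel}}\label{app:parallel}

By continuity, we may assume that $\beta<1$. Write $\eta(x)=x\ln x$. For $|t|<1$, set
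\[
p_t=1+ab+t(a+b),\qquad q_t=(1+ta)(1+tb),\qquad j_t=p_t\ln\frac{p_t}{q_t}-p_t+q_t .
\]
Since $\EE[p_t\mid a]=1+ta$, $\EE[p_t\mid b]=1+tb$ and $\EE\, p_t=\EE\, q_t=1$,
\[
\EE\, j_t=\EE\,\eta(p_t)-\EE\,\eta(1+ta)-\EE\,\eta(1+tb).
\]
We also have
\[
(1+ab)\,\psi\Big(\beta\,\frac{a+b}{1+ab}\Big)=\frac{\eta(p_\beta)+\eta(p_{-\beta})}2-\eta(p_0).
\]
So the left-hand side of the lemma minus its right-hand side equals $\frac12\EE[j_\beta+j_{-\beta}-2j_0]$. We show that
\begin{equation}\label{eq:pointwise}
j_\beta+j_{-\beta}\le2j_0\qquad\text{for all }a,b\in[-1,1].
\end{equation}

Fix $r=ab$. By continuity, we may assume that $r>-1$. Both $j_0=\eta(1+r)-r$ and $\delta=p_{\pm\beta}-q_{\pm\beta}=r(1-\beta^2)$ are then fixed. By Taylor's formula,
\[
j_{\pm\beta}=\delta^2\int_0^1\frac{1-y}{1+\beta^2r+y\delta\pm\beta(a+b)}\,dy .
\]
Thus $j_\beta+j_{-\beta}$ is an even convex function of $a+b$. Since $|a+b|\le1+r$, it is largest at $(a,b)=(1,r)$. At this point $p_t=(1+t)(1+r)$ and $q_t=(1+t)(1+tr)$, which gives
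\[
j_\beta+j_{-\beta}-2j_0=2\beta^2r-(1+r)L(r),
\]
where $L(r)=(1+\beta)\ln(1+\beta r)+(1-\beta)\ln(1-\beta r)$. We have $L(0)=0$ and
\[
L'(y)=\frac{2\beta^2(1-y)}{1-\beta^2y^2}.
\]

If $r\ge0$, then $L'(y)\ge2\beta^2(1-y)$ on $[0,r]$. Hence
\[
(1+r)L(r)\ge\beta^2r(1+r)(2-r)\ge2\beta^2r .
\]
If $r<0$, then $L'(y)\le2\beta^2/(1+y)$ on $[r,0]$. Hence
\[
(1+r)L(r)\ge2\beta^2(1+r)\ln(1+r)\ge2\beta^2r .
\]
This proves \eqref{eq:pointwise}, and with it the lemma. \qed

\begin{thebibliography}{EKPS00}

\bibitem[AB18]{AB18}
E.~Abbe and E.~Boix-Adser\`a.
An information-percolation bound for spin synchronization on general graphs.
arXiv:1806.03227, 2018.

\bibitem[AB19]{AB19}
E.~Abbe and E.~Boix-Adser\`a.
Subadditivity beyond trees and the Chi-squared mutual information.
arXiv:1902.02431, 2019.

\bibitem[EKPS00]{EKPS}
W.~Evans, C.~Kenyon, Y.~Peres and L.~J.~Schulman.
Broadcasting on trees and the Ising model.
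\emph{Annals of Applied Probability}, 10(2):410--433, 2000.

\bibitem[ES99]{ES}
W.~Evans and L.~J.~Schulman.
Signal propagation and noisy circuits.
\emph{IEEE Transactions on Information Theory}, 45(7):2367--2373, 1999.

\bibitem[Fis67]{Fisher}
M.~E.~Fisher.
Critical temperatures of anisotropic Ising lattices. II. General upper bounds.
\emph{Physical Review}, 162:480--485, 1967.

\bibitem[PW18]{PW}
Y.~Polyanskiy and Y.~Wu.
Application of information-percolation method to reconstruction problems on graphs.
arXiv:1806.04195, 2018.

\bibitem[Wei06]{Weitz}
D.~Weitz.
Counting independent sets up to the tree threshold.
In \emph{Proceedings of the 38th ACM Symposium on Theory of Computing}, pages 140--149, 2006.

\end{thebibliography}

\end{document}
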